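\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\CV}{\operatorname{CV}}
\newcommand{\AD}{\mathrm{AD}}
\newcommand{\ADh}{\widehat{\mathrm{AD}}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Prob}{\operatorname{Pr}}
\newcommand{\Prt}{\Prob_t}
\newcommand{\Prnu}{\Prob_\nu}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
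\newcommand{\one}{\mathbf{1}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\Pmean}{P^{\mathrm{mean}}_\alpha}
\newcommand{\Popt}{P^{\mathrm{opt}}_\alpha}

\begin{document}

\title[Optimal detection in the transposition shuffle]{Optimal Detection in the Partially Observed Transposition Shuffle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A deck of $n$ cards has received $t$ random transpositions, and an observer who may inspect $m$ cards must decide whether it is uniform. For $1\ll m\ll n$, Singhania showed that threshold tests on the average displacement of a random sample fail after about $\frac n4\ln m$ steps, while a count of fixed cards works until about $\frac n2\ln m$. We determine the optimal power in both windows as $n\to\infty$, uniformly in $t$. Whenever $m\to\infty$, including $m=n$, the average displacement has a Gaussian cutoff profile in total variation, which gives the best power of every test based on it. For all $1\le m\le n$, the best power of an observer who chooses the cards adaptively is that of a test between two Poisson laws, with null mean $\min\{1,\ln\frac{n}{n-m}\}$. Asymptotically, adaptivity gains nothing when $m=o(n)$, while $(1-1/e)n$ adaptively chosen cards are as good as the whole deck and no smaller fraction is. Threshold tests on the number of nearly fixed cards realise every window between the two.
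\end{abstract}

\maketitle

\section{Introduction}

A mixing time tells us when no test can distinguish a Markov chain from its equilibrium, provided the test sees the whole state. An actual observer is limited in two ways. Only some coordinates are inspected, and what is seen is often reduced to a single number. Each limitation shortens the period in which a lack of equilibrium can be detected, and one would like to know by how much.

For the random transposition shuffle of $n$ cards, the unrestricted problem is well understood. The cutoff is at $\frac n2\ln n$ steps \cite{DS81}, its profile is a distance between two Poisson laws \cite{Tey20}, and near the cutoff the deck is close to a uniform permutation with planted fixed points \cite{JS24}. The positions of $m\to\infty$ cards chosen in advance have a cutoff at $\frac n2\ln m$ \cite{LL11,PP19}. Nestoridi and Olesker-Taylor \cite{NOT22} found its profile when $m$ is proportional to $n$, or when $m/n\to0$ sufficiently slowly. Profiles are also known for decks with repeated cards \cite{Shen26} and for the separation distance \cite{FN26}.

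Our starting point is the half window theorem of Singhania \cite[Theorem~6.3]{Sin26}, which compares two statistics of a uniform sample of $m\to\infty$ cards. The average displacement detects the shuffle until about $\frac n4\ln m$ steps, and the number of fixed cards until about $\frac n2\ln m$. The theorem includes a converse for the first statistic, valid for threshold tests and for $m=o(n)$. It does not give the power inside either window. It also leaves open whether the displacement of the whole deck fails at $\frac n4\ln n$, whether some other function of the average lasts longer, and whether anything beats the count of fixed cards.

We settle these questions in Theorem~\ref{thm:main}. For every $m\to\infty$ up to the census $m=n$, we find the limiting power of the best test based on the average displacement. In particular, Spearman's footrule of the deck has a total variation cutoff at $\frac n4\ln n$ with a Gaussian profile. We then find, for all $m$, the limiting power of the best procedure that makes $m$ queries to the permutation or its inverse, each chosen in the light of the earlier answers. When $m=o(n)$, counting fixed cards in a sample chosen in advance is asymptotically optimal. When $m/n\to\rho\in(0,1)$ it is not, because an answer $\pi(i)=j\ne i$ also shows that card $j$ is not fixed. Skipping such cards is asymptotically optimal, and it raises the effective observed fraction from $\rho$ to $\min\{1,\ln\frac1{1-\rho}\}$. Along the way we prove a normal limit before equilibrium for additive scores without dominant terms, which yields tests with every intermediate window. To our knowledge neither the footrule profile nor the adaptive profile was known.

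Section~\ref{sec:prelim} defines the observers and lists the results we quote. Section~\ref{sec:main} states the main theorem. Section~\ref{sec:adaptive} treats adaptive observers, Section~\ref{sec:scores} additive scores, and Section~\ref{sec:tv} the law of the sample mean in total variation. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} describe the limits of the results and summarise them.

\section{Preliminaries}\label{sec:prelim}

\subsection{The shuffle and the sample}

We keep the notation of \cite{Sin26} and assume $n\ge4$. A step of the shuffle draws two independent uniform positions in $[n]=\{1,\dots,n\}$ and exchanges their cards. The deck starts at the identity, and $\pi_t(i)$ is the position of card $i$ after $t$ steps. We write $\Prt$, $\E_t$ and $\Law_t$ when the deck $\pi$ has the law of $\pi_t$, and use the subscript $\nu$ when it is uniform on $\Sym_n$. Both laws are invariant under conjugation. Put $\lambda=1-2/n$. In one step a given card keeps its position with probability $\lambda$ and otherwise moves to a uniform position, possibly the same one. Note that $\lambda^t\to0$ if and only if $t/n\to\infty$. We write $\Fix$ for the number of fixed cards and $(x)_j=x(x-1)\cdots(x-j+1)$.

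The sample $S$ is a uniform $m$-element subset of $[n]$, independent of the deck. Its average displacement is
\[
\ADh_m=\frac1m\sum_{i\in S}D_i,\qquad D_i=|\pi(i)-i|.
\]
The equilibrium mean is $\AD_\infty=(n^2-1)/(3n)$. By \cite[Lemma~5.1 and Proposition~5.4]{Sin26}, which rest on the variance of the footrule \cite{DG77},
\begin{equation}\label{eq:cv}
\CV_m^2:=\frac{\Var_\nu(\ADh_m)}{\AD_\infty^2}=(1+o(1))\Bigl(\frac1{2m}-\frac1{10n}\Bigr)
\end{equation}
as $n\to\infty$, uniformly in $1\le m\le n$.

\subsection{Observers and power}

A test is a rejection probability $\psi\in[0,1]$ computed from the data. It has level $\alpha$ if $\E_\nu\psi\le\alpha$, and its power is $\E_t\psi$. Tests may depend on $n$, $m$ and $t$. Let $\Pmean(m,t)$ be the largest power of a level $\alpha$ test that is a function of $\ADh_m$.

\begin{definition}[Adaptive observer]
An observer with budget $m$ makes $m$ successive queries, each asking for a value $\pi(i)$ or $\pi^{-1}(j)$. Each query may depend on the earlier answers and on private randomness. We write $\Popt(m,t)$ for the largest power of a level $\alpha$ test over all such observers.
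\end{definition}

We may assume that no query has an answer already recorded, since it can be replaced by a new query whose answer is ignored. The first $k$ answers then form a partial injection $\tau_k$ with $k$ pairs $(i,\pi(i))$. Given the private randomness, the event that they take specified values is $\{\pi\supset\tau_k\}$, the event that $\pi$ extends $\tau_k$. A label in $[n]$ is \emph{open} at time $k$ if it occurs in no pair of $\tau_k$, in either coordinate. Let $K_k$ be the number of pairs of the form $(i,i)$ in $\tau_k$.

The upper-tail test for a statistic rejects above a threshold and randomises at the threshold so that $\E_\nu\psi=\alpha$. The lower-tail test is defined in the same way.

\begin{definition}[Scanning test]
The scanning observer always asks for $\pi(i)$, where $i$ is the smallest open label. If no label is open, it makes any new query. The scanning test is the upper-tail test for its count $K_m$.
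\end{definition}

For a null law $P$ and an alternative $Q$ on a countable set, the Neyman--Pearson lemma shows that the best power at level $\alpha$ is
\begin{equation}\label{eq:np}
\min_{0\le c\le1/\alpha}\Bigl\{c\alpha+\sum_x\bigl(Q(x)-cP(x)\bigr)_+\Bigr\}.
\end{equation}
It therefore changes by $o(1)$ if $P,Q$ are replaced by laws $P',Q'$ at total variation distance $o(1)$. If these laws live on $\Z$ and $Q'/P'$ is monotone, the corresponding tail test for $P$ attains the best power up to $o(1)$. Indeed, it eventually dominates the tail test of level $\alpha-\varepsilon$ for $P'$, and the best power is concave in the level.

Let $B_\alpha(r,\gamma)$ denote \eqref{eq:np} for $P=\Poi(r)$ and $Q=\Poi(r(1+\gamma))$. It is continuous for $r>0$ and $\gamma\ge0$. As usual, $\Phi$ is the standard normal distribution function and $z_{p}=\Phi^{-1}(p)$.

\subsection{Quoted results}

Diaconis and Shahshahani \cite{DS81} proved that $\dTV(\Law(\pi_t),\nu)\to0$ if $2t/n-\ln n\to\infty$. Inside the cutoff window we use the following case of \cite[Theorem~1.2]{JS24}.

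\begin{theorem}[Jain and Sawhney]\label{thm:js}
Let $t=\lfloor\frac n2\ln n\rfloor+t'$ with $t'=O(n)$, and let $\gamma_t=e^{-2t'/n}$. Draw $N$ from $\Poi(\gamma_t)$ conditioned on $N\le n$, fix a uniform set of $N$ cards, and permute the others uniformly. The resulting law is within $n^{-1+o(1)}$ of $\Law(\pi_t)$ in total variation.
\end{theorem}

Given $N=j$, this law has density $(\Fix)_j$ with respect to $\nu$. Its unconditional density is therefore proportional to $(1+\gamma_t)^{\Fix}$.

\begin{theorem}[Hoeffding \cite{Hoe51}, Bolthausen \cite{Bol84}]\label{thm:hb}
Let $a$ be a real $n\times n$ array, let $\hat a$ be obtained by centring its rows and columns, and let $\pi$ be uniform. Then $H=\sum_ia(i,\pi(i))$ has variance $v^2=\frac1{n-1}\sum_{i,j}\hat a(i,j)^2$. If $v>0$, the distribution function of $(H-\E H)/v$ differs from $\Phi$ by at most $C\sum_{i,j}|\hat a(i,j)|^3/(nv^3)$.
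\end{theorem}

Here and below $C$ is an absolute constant that may change from line to line. We also use the elementary sampling bound
\begin{equation}\label{eq:sampling}
\Var\Bigl(\sum_{i\in S}x_i\Bigr)\le\frac mn\sum_{i=1}^nx_i^2 .
\end{equation}

\section{The sharp half window}\label{sec:main}

\subsection{Optimal power}

Define
\begin{equation}\label{eq:rgamma}
r=\min\Bigl\{1,\ \ln\frac n{n-m}\Bigr\},\qquad\gamma=-n\ln(1-\lambda^t),
\end{equation}
with $r=1$ for $m=n$. When $t/n\to\infty$ we have $\gamma\sim n\lambda^t$.

\begin{theorem}[Sharp half window]\label{thm:main}
Fix $\alpha\in(0,1)$. In \textup{(a)} and \textup{(b)}, let $n\to\infty$, and let $1\le m=m_n\le n$ and $t=t_n\ge1$ be arbitrary.
\begin{enumerate}
\item[(a)] If $m\to\infty$, then
\[
\Pmean(m,t)=\Phi\Bigl(\frac{\lambda^t}{\CV_m}-z_{1-\alpha}\Bigr)+o(1),
\]
and the lower-tail test for $\ADh_m$ attains this power up to $o(1)$.
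\item[(b)] With no condition on $m$,
\[
\Popt(m,t)=B_\alpha(r,\gamma)+o(1),
\]
and the scanning test attains this power up to $o(1)$.
\item[(c)] For every $n\ge4$, $t\ge0$ and $1\le m\le\alpha n/2$, both $\Popt(m,t)$ and the power of the scanning test lie within $6m/n$ of
\[
1-(1-\alpha)(1-\lambda^t)^m .
\]
\end{enumerate}
\end{theorem}

Parts (b) and (c) are proved in Section~\ref{sec:adaptive}, and part (a) in Section~\ref{sec:tv}. Since the sequences are arbitrary, the errors are uniform in $t$, and in (b) also in $m$.

The theorem locates both windows to within $o(n)$ steps. Fix a target power $1-\beta\in(\alpha,1)$ and let $m\to\infty$. The best test based on the sample mean falls to this power at
\[
t=\frac n4\ln\frac{10mn}{5n-m}-\frac n2\ln(z_{1-\alpha}+z_{1-\beta})+o(n).
\]
This confirms the time obtained in \cite{Sin26} under a normal approximation. For $m=o(n)$, the best adaptive observer falls to the same power at
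\[
t=\frac n2\ln m-\frac n2\ln\ln\frac{1-\alpha}\beta+o(n).
\]
As an illustration, take $n=512$, $\alpha=0.05$ and $(m,t)=(192,800)$, $(192,1000)$, $(512,1000)$. The formula in (a) gives $0.225$, $0.108$ and $0.176$, and the simulated rates reported in \cite{Sin26} are $0.22$, $0.12$ and $0.19$.

\subsection{Total variation profiles}

\begin{corollary}\label{cor:tv}
Let $n\to\infty$, $1\le m\le n$ and $t\ge1$. If $m\to\infty$, then
\[
\dTV\bigl(\Law_t(\ADh_m),\Law_\nu(\ADh_m)\bigr)=2\Phi\Bigl(\frac{\lambda^t}{2\CV_m}\Bigr)-1+o(1).
\]
For every $m$, the supremum of $\E_t\psi-\E_\nu\psi$ over all observers with budget $m$ and all their tests is $\dTV\bigl(\Poi(r(1+\gamma)),\Poi(r)\bigr)+o(1)$.
\end{corollary}

\begin{proof}
Each quantity equals $\sup_\alpha(P_\alpha-\alpha)$ for the corresponding best power $P_\alpha$. Since $P_\alpha\in[\alpha,1]$ is nondecreasing in $\alpha$, restricting $\alpha$ to $\{1/k,\dots,(k-1)/k\}$ changes the supremum by at most $1/k$. The same holds for the normal and Poisson power functions. Apply Theorem~\ref{thm:main} at these finitely many levels and let $k\to\infty$.
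\end{proof}

For example, after $\frac n4\ln n+cn+o(n)$ steps the law of the footrule of the whole deck is at distance $2\Phi\bigl(\sqrt{5/8}\,e^{-2c}\bigr)-1+o(1)$ from its equilibrium law.

\begin{remark}\label{rem:gain}
Let $m/n\to\rho\in(0,1)$ and $n\lambda^t\to\gamma_0\in(0,\infty)$, and put $D(x)=\dTV(\Poi(x(1+\gamma_0)),\Poi(x))$. Cards chosen in advance give the limiting distance $D(\rho)$ \cite[Theorem~A]{NOT22}, and the census gives $D(1)$ \cite{Tey20}. By Corollary~\ref{cor:tv}, adaptive observation gives $D(\min\{1,\ln\frac1{1-\rho}\})$.

The function $D$ is strictly increasing. To see this, let $p_x$ be the mass function of $\Poi(x)$. Then $D(x)$ is the maximum over $k$ of $\sum_{j\ge k}(p_{x(1+\gamma_0)}(j)-p_x(j))$, attained at the first $k$ with $p_{x(1+\gamma_0)}(k)>p_x(k)$. For this $k$ the sum has derivative $\frac kx(p_{x(1+\gamma_0)}(k)-p_x(k))>0$ in $x$. Adaptivity thus gives a strict gain for every $\rho\in(0,1)$, and it matches the census exactly when $\rho\ge1-1/e$.
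\end{remark}

\section{Adaptive observation}\label{sec:adaptive}

\subsection{Small budgets}

A pointwise lower bound on the probability of every set of answers controls all adaptive observers at once. This is the principle of Patarin's coefficient-H technique \cite{Pat08}; see \cite{MO22} for its formulation through separation distance. We obtain the bound from Broder's marking argument \cite{Dia88,Mat88}, started with the unobserved cards already marked. The use of such stopping times for $m$ labelled cards was suggested by Lacoin, as recorded in \cite{PP19}.

\begin{lemma}\label{lem:mark}
For every $t\ge0$ and every partial injection $\tau$ with $m\ge1$ pairs,
\[
\Prt(\pi\supset\tau)\ge\Bigl((1-\lambda^t)^m-\frac{6m}n\Bigr)\Prnu(\pi\supset\tau).
\]
\end{lemma}

\begin{proof}
We may assume $m\le n/6$. At time $0$, mark the $n-m$ cards outside the domain of $\tau$ and permute them uniformly among their positions. This does not affect the motion of the other cards. Describe a step by the ordered pair $(x,y)$ of cards drawn, which is uniform and independent of the past, so that the deck is multiplied on the right by $(x\,y)$. Suppose that $j$ cards are unmarked. If $x\ne y$ and exactly one of them is unmarked, mark it. If $x=y$, then with probability $2j/n$ mark a uniformly chosen unmarked card.

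Keep a record that contains, for each step, the card marked if there is one, and otherwise the transposition applied. We claim that, given the record, the deck is uniform on a coset $g\Sym_M$, where $M$ is the marked set and $\Sym_M$ is the group of permutations supported on $M$. This holds at time $0$. Given the record so far, the next step is independent of the deck. A step that marks nothing applies a permutation $h$ preserving $M$, and $g\Sym_Mh=gh\Sym_M$. A step that marks $x$ applies $(x\,y)$ with $y\in M\cup\{x\}$, and each such $y$ has the same probability $2/n^2$. These transpositions represent the right cosets of $\Sym_M$ in $\Sym_{M\cup\{x\}}$, so the deck becomes uniform on $g\Sym_{M\cup\{x\}}$. This proves the claim. If $T$ is the time at which the last card is marked, it follows that
\[
\Prt(\pi\supset\tau)\ge\Prob(T\le t)\,\Prnu(\pi\supset\tau).
\]

The time $T$ is a sum of independent geometric variables with parameters $p_j=2y_j/n$, where $y_j=j(n-j+1)/n\ge1$ and $1\le j\le m$. Put $\omega=-\ln\lambda\le4/n$. Bernoulli's inequality gives $-\ln(1-p_j)\ge y_j\omega$. Realise the $j$th geometric variable as $\lceil E_j/(-\ln(1-p_j))\rceil$, with $E_j$ independent standard exponentials. Then
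\[
\omega T\le m\omega+\sum_{j=1}^m\frac{E_j}{y_j}=\sum_{j=1}^m\frac{E_j}j+R,\qquad R=m\omega+\sum_{j=2}^m\frac{(j-1)E_j}{j(n-j+1)},
\]
and $\E R\le6m/n$. The remainder $R$ does not involve $E_1$, whose distribution function is $1$-Lipschitz. Conditioning on $E_2,\dots,E_m$ therefore gives
\[
\Prob(T\le t)\ge\Prob\Bigl(\sum_{j\le m}E_j/j\le\omega t\Bigr)-\E R .
\]
The sum has the law of the maximum of $m$ independent standard exponentials, so the last probability is $(1-\lambda^t)^m$.
\end{proof}

Sum the lemma over the possible answers, for each value of the private randomness. Every test $\psi$ of an observer with budget $m$ then satisfies
\begin{equation}\label{eq:hcoef}
\E_t(1-\psi)\ge(1-\lambda^t)^m\,\E_\nu(1-\psi)-\frac{6m}n .
\end{equation}
The same holds with $\psi$ in place of $1-\psi$. In particular, for an event $\mathcal A$ decided by $k$ queries,
\begin{equation}\label{eq:few}
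|\Prt(\mathcal A)-\Prnu(\mathcal A)|\le k\lambda^t+6k/n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(c)}]
The upper bound is \eqref{eq:hcoef}. For the lower bound, observe that after $m$ scanning queries none of the labels $1,\dots,m$ is open. A fixed card ceases to be open only when it is itself queried. Hence $K_m\ge U$, where $U$ is the number of positions in $[m]$ never drawn by the shuffle. Each position is missed with probability $(1-1/n)^{2t}\ge\lambda^t$. The numbers of draws of the positions are multinomial and hence negatively associated \cite{JP83}, so
\begin{equation}\label{eq:untouched}
\Prt(U=0)\le(1-\lambda^t)^m,\qquad \E_tU\ge m\lambda^t,\qquad\Var_tU\le\E_tU .
\end{equation}
Under $\nu$, query $k+1$ finds a fixed card with probability at most $1/(n-k)$, so $\Prnu(K_m\ge1)\le2m/n\le\alpha$. The scanning test thus rejects whenever $K_m\ge1$, and otherwise rejects with probability at least $\alpha-2m/n$. Its power is at least $1-(1-\alpha+2m/n)(1-\lambda^t)^m$.
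\end{proof}

The same lower bound holds for the number of fixed cards in any set of $m$ cards chosen in advance. Adaptivity therefore gains only $O(m/n)$ in this range.

\subsection{Budgets proportional to the deck}

Fix $\gamma_0\in(0,\infty)$ and let
\[
L=\frac{(1+\gamma_0)^{\Fix}}{\E_\nu(1+\gamma_0)^{\Fix}} .
\]
Since $\E_\nu x^{\Fix}=\sum_{j\le n}(x-1)^j/j!$, the denominator tends to $e^{\gamma_0}$ and $L$ is bounded in $L^2(\nu)$. The next lemma shows that whatever an observer learns about $L$ is contained in a sequence of independent trials whose law does not depend on the strategy. Let $\cF_k$ be generated by the private randomness and the first $k$ answers.

\begin{lemma}\label{lem:trials}
Let $m/n\to\rho\in(0,1-1/e)$ and $r_0=\ln\frac1{1-\rho}$. For any sequence of observers with budget $m$, one can define under $\nu$, on an enlarged probability space, random variables $K^*$ and $L^*$ with the following properties.
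\begin{enumerate}
\item[(i)] $K^*$ converges in law to $\Poi(r_0)$, and $L^*=(1+o(1))e^{-\gamma_0r_0}(1+\gamma_0)^{K^*}$ is bounded in $L^2$.
\item[(ii)] $\E_\nu[\psi L]=\E_\nu[\psi L^*]+o(1)$, uniformly over $\cF_m$-measurable $\psi\in[0,1]$.
\item[(iii)] For the scanning observer, $\Prnu(K_m=K^*)\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
All expectations are under $\nu$. Given $\cF_k$, the deck is a uniform extension of $\tau_k$. Let $\eta_k$ be the indicator that query $k+1$ concerns an open label, and let $X_k=K_{k+1}-K_k$. A query about a label that is not open cannot reveal a new fixed card, so
\[
\E[X_k\mid\cF_k]=\frac{\eta_k}{n-k}.
\]
Take Bernoulli variables $Y_k$ with means $1/(n-k)$, independent of each other and of everything else, and put $X_k^*=X_k+(1-\eta_k)Y_k$. Given $\cF_k$ and $Y_0,\dots,Y_{k-1}$, the variable $X_k^*$ is Bernoulli with mean $1/(n-k)$. The $X_k^*$ are therefore independent. Define
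\[
K^*=\sum_{k<m}X_k^*,\qquad L^*=\prod_{k<m}\frac{(1+\gamma_0)^{X_k^*}}{1+\gamma_0/(n-k)} .
\]
The means $1/(n-k)$ are $O(1/n)$ and their sum tends to $r_0$, which gives (i).

Let $A_k=\sum_{j<k}\eta_j/(n-j)$. Averaging over the $Y_k$ gives
\begin{equation}\label{eq:Ltilde}
\widetilde L:=\E[L^*\mid\cF_m]=\prod_{k<m}\frac{(1+\gamma_0)^{X_k}}{1+\gamma_0\eta_k/(n-k)}=(1+o(1))(1+\gamma_0)^{K_m}e^{-\gamma_0A_m}.
\end{equation}
Let $u_k\le n-k$ be the number of open labels, and let $v_k=u_k/(n-k)$. Every undiscovered fixed card is open, and $j$ given open labels are all fixed with conditional probability $1/(n-k)_j$. Consequently
\begin{equation}\label{eq:Lm}
\begin{split}
L_m:=\E[L\mid\cF_m]&=(1+o(1))\,e^{-\gamma_0}(1+\gamma_0)^{K_m}\sum_{j=0}^{u_m}\frac{\gamma_0^j}{j!}\frac{(u_m)_j}{(n-m)_j}\\
&=(1+o(1))(1+\gamma_0)^{K_m}e^{-\gamma_0(1-v_m)}.
\end{split}
\end{equation}
The error is uniform in the answers, because each ratio $(u_m)_j/(n-m)_j$ is at most $1$ and, for fixed $j$, differs from $v_m^j$ by $O(1/n)$.

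We compare the exponents in \eqref{eq:Ltilde} and \eqref{eq:Lm}. Both $K_k+v_k=\E[\Fix\mid\cF_k]$ and $K_k-A_k$ are martingales. So is their difference $v_k+A_k$, which starts at $1$. A query closes at most two labels, so its increments are $O(1/n)$ for $k<m$. Hence
\begin{equation}\label{eq:conserve}
\E(v_m+A_m-1)^2=O(1/n).
\end{equation}
Thus $\widetilde L/L_m\to1$ in probability. Both variables have mean $1$, and the Cauchy--Schwarz inequality gives
\[
\E|L_m-\widetilde L|=2\,\E\bigl[L_m(1-\widetilde L/L_m)_+\bigr]\to0 .
\]
This proves (ii).

Finally, $A_m\le r_0+o(1)$ and $r_0<1$, so \eqref{eq:conserve} shows that $v_m>0$ with probability tending to one. On this event the scanning observer never runs out of open labels. Then every $\eta_k$ equals $1$, and $K_m=K^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(b)}]
By passing to subsequences, assume that $m/n\to\rho\in[0,1]$ and $\gamma\to\gamma_0\in[0,\infty]$.

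Suppose $\rho=0$. Then $r\to0$, so the optimal Poisson test eventually accepts only at the value $0$, and
\[
B_\alpha(r,\gamma)=1-(1-\alpha)e^{-r\gamma}=1-(1-\alpha)(1-\lambda^t)^{rn}.
\]
Since $rn/m\to1$, the assertion follows from (c).

From now on let $\rho>0$. If $\gamma_0=0$, then $2t/n-\ln n\to\infty$, and by \cite{DS81} the power of every test differs from $\E_\nu\psi$ by $o(1)$. In this case $B_\alpha(r,\gamma)\to\alpha$ as well. If $\gamma_0=\infty$, then $m\lambda^t\to\infty$, and \eqref{eq:untouched} shows that the scanning count tends to infinity in probability under $\Prt$. Since $\E_\nu K_m\le1$, the scanning test has power tending to $1$, and also $B_\alpha(r,\gamma)\to1$.

It remains to treat $0<\gamma_0<\infty$. Theorem~\ref{thm:js} applies with $\gamma_t\to\gamma_0$. The exponential moments of $\Fix$ under $\nu$ are bounded, so $\E_t\psi=\E_\nu[\psi L]+o(1)$ uniformly over all tests. For $x>0$ let $\Lambda_x=e^{-\gamma_0x}(1+\gamma_0)^{N}$ with $N\sim\Poi(x)$. This is the likelihood ratio of $\Poi(x(1+\gamma_0))$ to $\Poi(x)$.

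Let $\rho<1-1/e$. For any observers, any tests of level $\alpha$ and any $c\ge0$, Lemma~\ref{lem:trials} gives
\[
\E_t\psi\le c\alpha+\E_\nu(L^*-c)_++o(1)=c\alpha+\E(\Lambda_{r_0}-c)_++o(1).
\]
By \eqref{eq:np}, the best choice of $c$ makes the right side $B_\alpha(r_0,\gamma_0)+o(1)$. For the scanning observer, the lemma applied to $\psi=\one\{K_m=j\}$ shows that $K_m$ converges in law to $\Poi(r_0)$ under $\nu$ and to $\Poi(r_0(1+\gamma_0))$ under $\Prt$. By the observation after \eqref{eq:np}, the scanning test attains the bound.

Let $\rho\ge1-1/e$, so that $r\to1$. Under $\nu$, $\Fix$ converges in law to $\Poi(1)$. The preceding argument, with $L$ and $\Fix$ in place of $L^*$ and $K^*$, bounds the power of every test by $B_\alpha(1,\gamma_0)+o(1)$. It also shows that the scanning test attains this bound, provided $\Prnu(K_m=\Fix)\to1$. To check this, take $0<\rho'<1-1/e$ and $m'=\lfloor\rho'n\rfloor$. Lemma~\ref{lem:trials} and Fatou's lemma give
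\[
\limsup\E_\nu(\Fix-K_m)\le1-\liminf\E_\nu K_{m'}\le1-\ln\frac1{1-\rho'} .
\]
The right side tends to $0$ as $\rho'\uparrow1-1/e$.
\end{proof}

\section{Additive scores}\label{sec:scores}

\subsection{The shuffle as a shift}

For a real array $f$ on $[n]^2$, consider the score $W=W(\pi)=\sum_{i\in S}f(i,\pi(i))$. Put $\sigma^2=\Var_\nu W$ and
\[
a_f^2=\frac1{n^2}\sum_{i,j}f(i,j)^2,\qquad b_f^2=\frac1n\sum_if(i,i)^2,\qquad\delta_f=\frac1n\sum_if(i,i)-\frac1{n^2}\sum_{i,j}f(i,j).
\]
Let $\bar f_i$ be the mean of row $i$, and let $\tilde f(i,j)=f(i,j)-\bar f_i$. Under $\nu$ and given $S$, Theorem~\ref{thm:hb} applies to the array $\one_S(i)f(i,j)$. The conditional mean and variance of $W$ are
\begin{equation}\label{eq:cond}
\mu_S=\sum_{i\in S}\bar f_i,\qquad
\sigma_S^2=\frac1{n-1}\sum_{i\in S}\sum_j\tilde f(i,j)^2-\frac1{n(n-1)}\sum_j\Bigl(\sum_{i\in S}\tilde f(i,j)\Bigr)^2 .
\end{equation}
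Together with \eqref{eq:sampling}, this gives $\sigma^2=\E\sigma_S^2+\Var\mu_S\le3ma_f^2$.

The next lemma combines the classical card and position coupling \cite{Ald83}, \cite[Section~8.2]{LPW09} with the martingale of \cite[Lemma~6.2]{Sin26}. The coupled decks take order $n^2$ steps to coincide. We need only that most of their cards agree, and this happens as soon as $t/n\to\infty$.

\begin{lemma}\label{lem:shift}
There is a coupling of $\pi_t$ with a uniform deck $\pi_t'$, independent of $S$, such that for every $f$
\[
\E\bigl(W(\pi_t)-W(\pi'_t)-m\lambda^t\delta_f\bigr)^2\le Cm\Bigl(\frac{n}{n+t}\,a_f^2+\Bigl(\lambda^t+\frac1n\Bigr)b_f^2\Bigr).
\]
Moreover $\E_tW=\E_\nu W+m\lambda^t\delta_f$.
\end{lemma}

\begin{proof}
Start $\pi'$ from $\nu$. At each step draw a uniform card $i$ and an independent uniform position $j$, and in both decks exchange card $i$ with the card at position $j$. Each deck performs the shuffle. Let $H_s$ be the number of cards whose positions differ in $\pi_s$ and $\pi_s'$. This is also the number of positions that hold different cards. Only the cards $i$, $\pi_s^{-1}(j)$ and $(\pi_s')^{-1}(j)$ can move, and card $i$ agrees after the step. An agreement can be destroyed only if the decks agree at position $j$ and disagree on card $i$, in which case one is also created. So $H_s$ never increases, and it decreases if the decks disagree on both $i$ and $j$. It follows that $\E H_{s+1}\le\E H_s-(\E H_s)^2/n^2$, and hence $\E H_s\le n^2/(n+s)$. The event $\mathcal U$ that the decks disagree on card $i$ or at position $j$ thus has probability at most $2n/(n+s)$.

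Let $Z_s=W(\pi_s)-W(\pi'_s)$. With $x=\pi_s^{-1}(j)$,
\[
W(\pi_{s+1})-W(\pi_s)=\one_S(i)\bigl[f(i,j)-f(i,\pi_s(i))\bigr]+\one_S(x)\bigl[f(x,\pi_s(i))-f(x,j)\bigr],
\]
and likewise for $\pi'$. The terms $f(i,j)$ cancel, so $Z_{s+1}-Z_s$ is a sum of six terms of the form $\pm\one_S(y)f(y,z)$. This sum vanishes outside $\mathcal U$.

The law of $(\pi_s,\pi_s',i,j)$ is invariant under a simultaneous relabelling of cards and positions. Such a relabelling preserves $\mathcal U$ and acts on each of the six pairs $(y,z)$ coordinatewise. Given $\mathcal U\cap\{y\ne z\}$, the pair is therefore uniform off the diagonal, and given $\{y=z\}$ it is uniform on the diagonal. The probability of $y=z$ is $\lambda^s+(1-\lambda^s)/n$ for the pairs $(i,\pi_s(i))$ and $(x,j)$, and $1/n$ for the other four. The mean of $f^2$ off the diagonal is at most $2a_f^2$, and $S$ is independent of the decks. Hence
\begin{equation}\label{eq:incr}
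\E(Z_{s+1}-Z_s)^2\le\frac{36m}n\Bigl(\frac{4n}{n+s}\,a_f^2+\Bigl(\lambda^s+\frac1n\Bigr)b_f^2\Bigr).
\end{equation}

By the motion of a single card, the conditional mean of $Z_{s+1}$ given $S$ and the past is $\lambda Z_s$. Since $\E Z_0=m\delta_f$, this gives the formula for $\E_tW$. The variables $\xi_s=Z_{s+1}-\lambda Z_s$ are martingale differences whose second moments are bounded by \eqref{eq:incr}, and
\[
Z_t-m\lambda^t\delta_f=\lambda^t(Z_0-\E Z_0)+\sum_{s<t}\lambda^{t-1-s}\xi_s
\]
is an orthogonal sum. For its first term, $\Var Z_0\le2mb_f^2+6ma_f^2$ and $\lambda^{2t}\le n/(n+t)$. For the others, the inequality $(n+t)/(n+s)\le1+(t-s)/n$ gives
\[
\sum_{s<t}\lambda^{2(t-1-s)}\frac n{n+s}\le\frac n{n+t}\sum_{k\ge0}\lambda^k\Bigl(1+\frac{k+1}n\Bigr)=\frac{3n}4\cdot\frac n{n+t},
\]
while $\sum_{s<t}\lambda^{2(t-1-s)}(\lambda^s+1/n)\le n\lambda^t+1$. The bound follows.
\end{proof}

\begin{theorem}\label{thm:scores}
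Let $n\to\infty$, with $m$, $f$ and $t$ depending on $n$. Suppose that $\sigma>0$, $\max|f|=o(\sigma)$ and $ma_f^2=O(\sigma^2)$. Then $(W-\E_\nu W)/\sigma$ is asymptotically standard normal under $\nu$. If also $t/n\to\infty$ and $m\lambda^tb_f^2=o(\sigma^2)$, then
\[
\frac{W-\E_\nu W-m\lambda^t\delta_f}{\sigma}
\]
is asymptotically standard normal under $\Prt$.
\end{theorem}

\begin{proof}
Since $mb_f^2/n\le\max|f|^2$, the bound of Lemma~\ref{lem:shift} is $o(\sigma^2)$ under the additional hypotheses. It is therefore enough to work under $\nu$.

We first show that $\sigma_S^2$ is concentrated. Write \eqref{eq:cond} as $\sigma_S^2=\sum_{i\in S}q_i-\|V\|^2$, where $q_i=\frac1{n-1}\sum_j\tilde f(i,j)^2$ and $V_j=\sum_{i\in S}\tilde f(i,j)/\sqrt{n(n-1)}$. By \eqref{eq:sampling},
\[
\Var\sum_{i\in S}q_i\le4\max|f|^2\,ma_f^2=o(\sigma^4),\qquad\E\|V-\E V\|^2\le\frac{ma_f^2}{n-1}=o(\sigma^2).
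\]
Also $\E\|V\|^2\le\E\sum_{i\in S}q_i=O(\sigma^2)$. By the Cauchy--Schwarz inequality, $\E|\sigma_S^2-\E\sigma_S^2|=o(\sigma^2)$.

Next let $H$ be a statistic as in Theorem~\ref{thm:hb}, with entries bounded by $\max|f|$ and variance $v^2\le2\sigma^2$. For fixed real $u$, uniformly over such statistics,
\begin{equation}\label{eq:char}
\E e^{\mathrm{i}u(H-\E H)/\sigma}=e^{-u^2v^2/(2\sigma^2)}+o(1).
\end{equation}
Indeed, if $v/\sigma\to0$ both sides tend to $1$. If $v/\sigma$ stays bounded away from $0$, the error in Theorem~\ref{thm:hb} is at most $C\max|f|/v\to0$.

With probability tending to one $\sigma_S^2\le2\sigma^2$, so \eqref{eq:char} applies to $W$ given $S$. It also applies to $\mu_S$, which has the law of the statistic with array $\bar f_i\one\{j\le m\}$. Thus
\[
\E_\nu e^{\mathrm{i}u(W-\E_\nu W)/\sigma}=\exp\Bigl(-\frac{u^2(\E\sigma_S^2+\Var\mu_S)}{2\sigma^2}\Bigr)+o(1)=e^{-u^2/2}+o(1).\qedhere
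\]
\end{proof}

\subsection{Intermediate windows}

\begin{corollary}\label{cor:windows}
Fix $\alpha\in(0,1)$, and let $n,m\to\infty$ with $m\le n$.
\begin{enumerate}
\item[(i)] If $\max|f|\le1$, $\liminf\sigma^2/m>0$ and $\lambda^t\sqrt m\to0$, then both tail tests for $W$ have power tending to $\alpha$.
\item[(ii)] Let $w=o(n)$ and $mw/n\to\infty$. For any $t=t_n$, the upper-tail test for the number of $i\in S$ with $D_i\le w$ has power
\[
\Phi\Bigl(\lambda^t\sqrt{\frac{mn}{2w}}-z_{1-\alpha}\Bigr)+o(1).
\]
\end{enumerate}
\end{corollary}

By (i), a tail test on a bounded score with variance of order $m$ cannot outlast the half window. The test in (ii) lasts until $\frac n4\ln(mn/w)$ steps. For $w=nm^{-c}$ with $0<c<1$, this is $\frac{1+c}4\,n\ln m$.

\begin{proof}
In (i), Theorem~\ref{thm:scores} applies and $m\lambda^t|\delta_f|/\sigma\to0$.

For (ii), take $f(i,j)=\one\{|i-j|\le w\}$. Since $1\ll w\ll n$, the mean $p$ of this array satisfies $p\sim2w/n$. We have $a_f^2=p$, $b_f=1$, $\delta_f=1-p$ and $\E_\nu W=mp$. There are $n^4p^2-O(nw^2)$ ordered pairs of nonzero entries in distinct rows and distinct columns. Hence $\E_\nu W(W-1)=(m)_2\,p^2(1+O(1/n))$, and
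\[
\sigma^2=mp+O(mp^2)\sim2mw/n\to\infty .
\]
The standardised shift is $d=m\lambda^t\delta_f/\sigma\sim\lambda^t\sqrt{mn/(2w)}$, and we may assume that it converges in $[0,\infty]$. If the limit is finite, then $\lambda^t\to0$ and $m\lambda^t=O(\sigma)=o(\sigma^2)$, so Theorem~\ref{thm:scores} gives the power. If $d\to\infty$, Lemma~\ref{lem:shift} gives $\Var_tW=O(\sigma^2+m\lambda^t)=o((m\lambda^t)^2)$, and the power tends to $1$ by Chebyshev's inequality.
\end{proof}

\section{The sample mean in total variation}\label{sec:tv}

A normal limit controls threshold tests only. The integer $F=m\,\ADh_m$ is spread over order $n\sqrt m$ values, and a general test could use its fine arithmetic structure. We show that this structure carries no further information.

Until the proof of Theorem~\ref{thm:main}(a) at the end of this section, $m\to\infty$ and the deck is either uniform or distributed as $\pi_t$ with $t/n\to\infty$. Probabilities without a subscript refer to either case. By \eqref{eq:cv}, $\sigma^2=\Var_\nu F$ is of order $mn^2$, and $\sigma\le n\sqrt m$ for large $n$. Theorem~\ref{thm:scores} applies to $f(i,j)=|i-j|$, for which $b_f=0$ and $\delta_f=-\AD_\infty$. Thus
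\begin{equation}\label{eq:clt}
X:=\frac{F-\E F}{\sigma}\ \Longrightarrow\ \mathcal N(0,1),\qquad\frac{\E_\nu F-\E_tF}\sigma=\frac{\lambda^t}{\CV_m}.
\end{equation}

\subsection{Smoothing by relabelling}

Proving smoothness by exhibiting a conditionally independent sum is a standard route to local limit theorems; see \cite{RR15}, and \cite{BRR19} for local limit theorems for statistics of uniform permutations. Here conjugation invariance supplies such a sum before equilibrium, with any prescribed even step up to order $n$.

\begin{lemma}\label{lem:smooth}
For every $\varepsilon>0$,
\[
\limsup_{n\to\infty}\ \max_{j\in\Z,\ |j|\le\varepsilon n\sqrt m}\dTV\bigl(\Law(F),\Law(F+2j)\bigr)\le C\varepsilon .
\]
\end{lemma}

\begin{proof}
Put $\ell=\lfloor n/3\rfloor$ and $h_0=\lfloor\ell/4\rfloor$, and split $[n]$ into $I_1=[1,\ell]$, $I_2=(\ell,2\ell]$ and $I_3=(2\ell,n]$. We claim that, uniformly over integers $1\le h\le h_0$ and $q\ge0$,
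\begin{equation}\label{eq:step}
\dTV\bigl(\Law(F),\Law(F+2hq)\bigr)\le\frac{Cq}{\sqrt m}+o(1).
\end{equation}
The lemma follows on writing $|j|=qh_0+h$ with $0\le h<h_0$ and applying \eqref{eq:step} at most twice.

Let $d=2h$ if $m\le n/2$, and $d=h$ otherwise, so that $2d\le\ell$. Cutting $I_2$ into blocks of length $2d$ produces a family $\mathcal P$ of at least $\ell/4$ disjoint pairs $\{y,y+d\}\subset I_2$. Let $\Gamma$ be the multigraph on $[n]$ with one edge $\{i,\pi(i)\}$ for each $i\in S$. Then $F$ is the total length of its edges. Call a pair in $\mathcal P$ \emph{active} if neither of its points is joined by an edge or loop to a point of $I_2$, and exchanging its two labels changes the total length by $\pm2h$. Let $N$ be the number of active pairs.

Exchange the labels of each pair in $\mathcal P$ independently with probability $\frac12$. If $g$ is the resulting permutation, then $(g\pi g^{-1},gS)$ has the same law as $(\pi,S)$, and its graph is $g\Gamma$. An edge that meets an active pair has its other end outside $I_2$, where $g$ moves nothing. The effects of the active exchanges therefore add. Given $\pi$, $S$ and the exchanges of the inactive pairs, the length of $g\Gamma$ is a constant plus $2h$ times a binomial variable with parameters $N$ and $\frac12$. A unit shift moves this binomial law by its largest mass, which is at most $N^{-1/2}$ for $N\ge1$. So \eqref{eq:step} follows once we show that
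\begin{equation}\label{eq:active}
\Prob(N\ge10^{-4}m)\to1\quad\text{uniformly in }h.
\end{equation}

Call a pair $\{y,y'\}\in\mathcal P$, with $y'=y+d$, \emph{eligible} if
\[
\pi(y),\ \pi^{-1}(y),\ \pi(y')\in I_1,\qquad\pi^{-1}(y')\in I_3 .
\]
Under $\nu$, a given pair is eligible with probability $3^{-4}+O(1/n)$, and two given pairs with probability $3^{-8}+O(1/n)$. These events are decided by at most eight queries, so by \eqref{eq:few} their probabilities under $\Prt$ are the same up to a uniform $o(1)$. Since $\ell/(4\cdot3^4)\sim n/972$, Chebyshev's inequality shows that at least $n/1000$ pairs are eligible with probability tending to one, uniformly in $h$.

Condition on such a deck. The edges at an eligible pair are determined by which of the four cards $y$, $\pi^{-1}(y)$, $y'$, $\pi^{-1}(y')$ lie in $S$. These cards are distinct, and different eligible pairs have disjoint quadruples.

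Suppose $m\le n/2$. If $S$ contains $y$ and none of the other three cards, then $y$ has one neighbour, which lies in $I_1$, and $y'$ has none. The exchange adds $d=2h$ to the length, so the pair is active. This pattern has probability $p=m(n-m)_3/(n)_4$ for one pair and $(m)_2(n-m)_6/(n)_8$ for two.

Suppose $m>n/2$. If $S$ contains all four cards, the exchange lengthens each of the two edges at $y$ by $d$. It preserves the combined length of the two edges at $y'$, whose other ends lie on opposite sides of $I_2$. The change is $2d=2h$, so the pair is active. This pattern has probability $p=(m)_4/(n)_4$ for one pair and $(m)_8/(n)_8$ for two.

In both cases $p\ge(\frac18-o(1))m/n$, and the probability for two pairs is $(1+o(1))p^2$ because $m\to\infty$. The number of eligible pairs with the pattern thus has conditional mean at least $(1-o(1))m/8000$, and its conditional variance is negligible compared with the square of that mean. Chebyshev's inequality gives \eqref{eq:active}.
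\end{proof}

For the census, $F\equiv\sum_i(\pi(i)-i)=0\pmod2$. Omitting a single card removes this constraint.

\begin{lemma}\label{lem:parity}
If $m<n$, then $(X,F\bmod2)$ converges in law to a standard normal variable and an independent fair bit.
\end{lemma}

\begin{proof}
By \eqref{eq:clt}, it suffices to show that $\E[(-1)^Fe^{\mathrm{i}uX}]\to0$ for each real $u$. If $m\le n/2$, generate $S$ by adding to a uniform set $S'$ of size $m-1$ a uniform element $I$ of $J=[n]\setminus S'$. Otherwise, generate it by deleting a uniform element $I$ from a uniform set $J=S'$ of size $m+1$. In both cases $|J|\ge n/2$, the set $J$ is independent of $\pi$, and $F=\sum_{i\in S'}D_i\pm D_I$. Conditioning on $\pi$ and $S'$ gives
\[
\bigl|\E[(-1)^Fe^{\mathrm{i}uX}]\bigr|\le\frac{|u|n}\sigma+\E\Bigl|\frac1{|J|}\sum_{i\in J}(-1)^{D_i}\Bigr| .
\]
The first term tends to $0$. The square of the second is at most $2/n+\max_{i\ne j}|\E(-1)^{D_i+D_j}|$. This maximum is $O(1/n)$ under $\nu$, and it is $o(1)$ under $\Prt$ by \eqref{eq:few}.
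\end{proof}

\subsection{The normal approximation}

Let $G_\mu$ be the law with masses proportional to $\exp(-(x-\mu)^2/(2\sigma^2))$, on $2\Z$ if $m=n$ and on $\Z$ otherwise.

\begin{proposition}\label{prop:llt}
Let $m\to\infty$ with $m\le n$. Under $\nu$, and under $\Prt$ if $t/n\to\infty$, we have $\dTV(\Law(F),G_{\E F})\to0$.
\end{proposition}

\begin{proof}
We may assume that $m=n$ for all $n$, or that $m<n$ for all $n$. Fix $\varepsilon>0$ and let $k=\lfloor\varepsilon\sigma\rfloor$. Partition $\Z$ into intervals of $2k$ integers, one of which starts at $\lfloor\E F\rfloor$. Split each interval into two cells, consisting of its even and its odd elements. For a mass function $p$, let $\bar p$ be obtained by averaging $p$ over each cell. Then
\[
\|p-\bar p\|_1\le\frac1k\sum_{\text{cells}}\ \sum_{x,y\text{ in the cell}}|p(x)-p(y)|\le2\max_{|j|<k}\|p-p(\cdot+2j)\|_1 .
\]
For $p=\Law(F)$ the right side is at most $C\varepsilon+o(1)$, by Lemma~\ref{lem:smooth}. The same bound holds for $p=G_{\E F}$, which is unimodal on its lattice with largest mass $O(1/\sigma)$.

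Index the cells by their parity and by the place of their interval relative to $\lfloor\E F\rfloor$. By \eqref{eq:clt} and Lemma~\ref{lem:parity}, the mass of each cell has the same limit under the two laws, and these limits sum to one. By Scheff\'e's lemma the two averaged laws are at distance $o(1)$. Hence $\limsup\dTV(\Law(F),G_{\E F})\le C\varepsilon$, and $\varepsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(a)}]
Now $t$ is arbitrary. By passing to a subsequence, assume that $\lambda^t/\CV_m\to d\in[0,\infty]$. Lemma~\ref{lem:shift} shows that, for all $t$, $\Var_tF=O(\sigma^2)$ and $\E_\nu F-\E_tF=\sigma\lambda^t/\CV_m$. If $d=\infty$, Chebyshev's inequality shows that the lower-tail test has power tending to $1$.

If $d<\infty$, then $\lambda^t\to0$, and Proposition~\ref{prop:llt} applies under both hypotheses. By \eqref{eq:np}, we may replace the laws of $F$ by $G_{\E_\nu F}$ and $G_{\E_tF}$. Their likelihood ratio is decreasing, so the lower-tail test is asymptotically most powerful. By \eqref{eq:clt}, its power tends to $\Phi(d-z_{1-\alpha})$.
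\end{proof}

\begin{remark}
The Bayesian analysis of \cite{Sin26} adopts a normal likelihood for $\ADh_m$. Proposition~\ref{prop:llt} justifies its lattice version in total variation, for $m\to\infty$ and $t/n\to\infty$. The mean is $(1-\lambda^t)\AD_\infty$ and the variance is $\AD_\infty^2\CV_m^2$, which includes the equilibrium floor.
\end{remark}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main}(a) concerns tests that see the value of $\ADh_m$ and nothing else. A test that also knows $S$ could correct for the positional means of the sampled cards. Such a test is bounded by part (b), but we have not computed its optimal power. For general scores, Theorem~\ref{thm:scores} gives convergence in distribution only. Some arithmetic hypothesis is needed to go further, since the exact value of a generic real score determines every observed position. Among the three parts of the main theorem, only (c) has an explicit error term. The proof of (b) for budgets proportional to $n$ relies on the approximation of Jain and Sawhney, whereas the proofs of (a) and (c) use no representation theory. Our results concern the shuffle alone, and do not bear on the Ising and random field parts of \cite{Sin26}.

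\section{Conclusion}\label{sec:conclusion}

For random transpositions, the cost of each restriction on the observer is now known up to $o(1)$ in power. Reducing a growing sample to its average displacement leaves a normal shift of size $\lambda^t/\CV_m$, and no function of that average outlasts $\frac n4\ln m+O(n)$ steps, even for the census. Limiting the observer to $m$ adaptive queries leaves a Poisson testing problem with null mean $\min\{1,\ln\frac n{n-m}\}$. It is solved asymptotically by counting fixed cards while skipping those already known to have moved. Within the cutoff window, the fraction of the deck that must be inspected to match the census is exactly $1-1/e$.

\end{document}
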